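# Sharp Step-Size Limits for Fixed-Time Proximal Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shi, Xu, Wen and Cao showed that a large class of nonlinear protocols makes the gradient flow converge in fixed time (FxT). For composite problems they treated one radial protocol, with proximal step $\lambda<1/L_f$, where $L_f$ is the Lipschitz constant of the gradient of the smooth term. We determine how far these two restrictions can be relaxed under the proximal Polyak-Łojasiewicz inequality. First, let the smooth term be convex, and apply one odd nondecreasing function with the usual two-power lower bound to every coordinate of the proximal gradient. This flow is FxT convergent on all such problems, in all dimensions, if and only if $\lambda L_f\le4$. Second, sign preservation alone allows no dimension-free step. For $n\ge3$ and $\lambda L_f>4\sin^2(\pi/n)$, some protocol of the original class escapes to infinity in finite time on a convex quadratic program in $\mathbb R^n$. Third, when the smooth term may be nonconvex, the threshold of every protocol is $\lambda L_f=\cot\theta$, where $\theta$ is the supremum of the angles between its input and output. Thus radial protocols allow every step, while the component-wise exponential protocol has threshold $1/\sqrt{n-1}$. All counterexamples are quadratic programs with one linear equality constraint.

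## I. Introduction

Passing the gradient through a nonlinear map can make a gradient flow reach a minimizer in finite time [2], [3]. With suitable growth at infinity, the settling time is bounded independently of the initial state. This property is called fixed-time (FxT) convergence [4], [5]. Shi, Xu, Wen and Cao [1] unified these designs. They proved that $\dot x=-g(\nabla f(x))$ is FxT convergent under the Polyak-Łojasiewicz (PL) inequality for a broad class of sign-preserving maps $g$. The class contains component-wise maps, which need no global norm and so suit distributed implementation.

For a composite cost $f+h$, the gradient is replaced by the proximal gradient $\mathcal H_\lambda$, which depends on a step $\lambda>0$. The unscaled flow $\dot x=-\mathcal H_\lambda(x)$ is well understood. For convex costs it converges for every $\lambda$ [6], [7]. Under a proximal PL inequality, the forward–backward envelope decays exponentially when $\lambda<1/L_f$ [8]. The cost itself decays exponentially for every $\lambda$, provided that it is finite initially [9].

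FxT proximal dynamics were obtained in [10], [11] under strong monotonicity or strong pseudomonotonicity. Theorem 5 of [1] needs only the proximal PL inequality. However, it covers a single radial map $g$ and requires $\lambda<1/L_f$, and its time bound diverges as $\lambda L_f\to1$. This leaves two questions. Which other members of the unified class can be applied to $\mathcal H_\lambda$? How large can $\lambda$ be?

The difficulty is that $\mathcal H_\lambda$ is not a gradient. A nonradial map changes the trajectories of the flow, not just their speed, and can destroy convergence. With $\ell=\lambda L_f$, the contributions of this work are as follows.

1) For convex $f$, every protocol that is a subgradient of a convex function gives FxT convergence when $\ell<4$, with an explicit time bound. For a component-wise protocol built from one odd nondecreasing function, the range that works in all dimensions is exactly $\ell\le4$.

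2) No dimension-free range exists for the whole class of [1], even for convex $f$. For $n\ge3$, finite-time escape can occur as soon as $\ell>4\sin^2(\pi/n)$.

3) For possibly nonconvex $f$, the setting of [1, Thm. 5], we find the threshold of each individual protocol. In particular, the restriction $\ell<1$ can be removed for radial protocols, but it is insufficient for the component-wise exponential protocol once $n\ge3$. We also find the exact disturbance margin of the discontinuous radial flow.

Section II gives the preliminaries. Section III presents the thresholds, and Section IV applies them to the protocols of [1]. Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$. The angle between nonzero vectors is $\angle(y,z)\in[0,\pi]$, and $e_i$ is the $i$-th coordinate vector. The subdifferential of a convex function $h$ is $\partial h$, and $\delta_{\mathcal X}$ is the indicator function of a set $\mathcal X$. We put $\cot0=+\infty$.

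### B. Protocols and Nonsmooth Analysis

**Definition 1.** A Borel measurable, locally bounded map $g:\mathbb R^n\to\mathbb R^n$ with $g(0)=0$ is a *protocol* if, for some $p\in[0,1)$, $q>1$ and $\sigma,\rho>0$,
$$
y^Tg(y)\ge\sigma\|y\|^{1+p}+\rho\|y\|^{1+q},\qquad\forall y\in\mathbb R^n. \tag{1}
$$
Its *angle* is $\theta(g)=\sup_{y\ne0}\angle(y,g(y))\in[0,\pi/2]$. It is *radial* if $\theta(g)=0$.

Up to values on a null set, every map allowed by [1, Assumption 3] is a protocol. Those maps are also *sign-preserving*, meaning that $g_i(y)$ has the sign of $y_i$.

**Definition 2.** A *scalar protocol* is an odd nondecreasing function $\phi:\mathbb R\to\mathbb R$ with $\phi(s)\ge\sigma s^p+\rho_0s^q$ for $s>0$, where $p\in[0,1)$, $q>1$ and $\sigma,\rho_0>0$. We write $g_\phi(y)=[\phi(y_1),\dots,\phi(y_n)]^T$.

The map $g_\phi$ satisfies (1) with $\rho=\rho_0n^{(1-q)/2}$. Both component-wise examples of [1] are of this type:
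$$
\phi(s)=\operatorname{sign}(s)(|s|^p+|s|^q),\qquad \phi(s)=\operatorname{sign}(s)e^{|s|}.
$$

**Lemma 1.** For every scalar protocol, $\cos\theta(g_\phi)\ge1/\sqrt n$, with equality if $\phi(0+)>0$. Moreover, $\theta(g_\phi)\to\pi/2$ as $n\to\infty$.

*Proof:* By symmetry, assume $y_1\ge\dots\ge y_n\ge0$. Then $y$ and $g_\phi(y)$ are nonnegative combinations of the unit vectors $(e_1+\dots+e_j)/\sqrt j$. Any two of these have inner product at least $1/\sqrt n$. Expanding and using the triangle inequality gives $y^Tg_\phi(y)\ge\|y\|\|g_\phi(y)\|/\sqrt n$. If $\phi(0+)>0$, equality is approached by $y=(s,s^2,\dots,s^2)$ as $s\downarrow0$.

Finally, fix $\epsilon>0$ and take $y=(1,s,\dots,s)$ with $s=\epsilon/\sqrt{n-1}$. Then $\angle(y,e_1)\le\epsilon$. Since $\sqrt{n-1}\,\phi(s)\to\infty$, we also have $\angle(g_\phi(y),e_1)\to\pi/2$. ∎

Let $\mathcal K[g](y)=\bigcap_{\epsilon>0}\overline{\rm co}\{g(z):\|z-y\|<\epsilon\}$. By continuity and convexity, every $\eta\in\mathcal K[g](y)$ satisfies
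$$
y^T\eta\ge\sigma\|y\|^{1+p}+\rho\|y\|^{1+q},\qquad y^T\eta\ge\cos\theta(g)\,\|y\|\|\eta\|. \tag{2}
$$
For $g=g_\phi$, it also satisfies $\eta_i\in[\phi(y_i-),\phi(y_i+)]$.

The following standard estimate [4] is obtained by integrating over $R>1$ and $R\le1$ separately.

**Lemma 2.** Let $R(t)\ge0$ be continuous. Suppose that on $\{R>0\}$ it is locally absolutely continuous and satisfies $\dot R\le-c_1R^p-c_2R^q$ a.e., where $c_1,c_2>0$ and $0\le p<1<q$. Then $R(t)=0$ for all $t\ge\frac1{c_1(1-p)}+\frac1{c_2(q-1)}$.

### C. Problem Formulation

Consider
$$
\min_{x\in\mathbb R^n}F(x)=f(x)+h(x). \tag{3}
$$

**Assumption 1.** The gradient of $f$ is $L_f$-Lipschitz. The function $h$ is proper, lower semicontinuous and convex. The set $\mathbb X^*$ of minimizers is nonempty, and the minimum value is $F^*$.

**Assumption 2.** There is $\mu>0$ such that $\|v\|^2\ge2\mu(F(z)-F^*)$ for all $z$ and all $v\in\nabla f(z)+\partial h(z)$.

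Throughout, $L_f>0$ and $\lambda>0$ are given, and $\ell=\lambda L_f$. Let $\mathcal P_n$ be the set of problems on $\mathbb R^n$ that satisfy both assumptions. Let $\mathcal C_n\subset\mathcal P_n$ consist of those with convex $f$.

The forward–backward envelope [13] is
$$
\mathcal F_\lambda(x)=\min_z\Big\{f(x)+\nabla f(x)^T(z-x)+h(z)+\frac{\|z-x\|^2}{2\lambda}\Big\}.
$$
The minimum is attained at $x-\lambda\mathcal H_\lambda(x)$, where
$$
\mathcal H_\lambda(x)=\frac1\lambda\big(x-\operatorname{prox}_{\lambda h}(x-\lambda\nabla f(x))\big).
$$
The map $\mathcal H_\lambda$ is Lipschitz, and $y=\mathcal H_\lambda(x)$ is characterized by
$$
y-\nabla f(x)\in\partial h(x-\lambda y). \tag{4}
$$
By Assumption 2, $\mathcal H_\lambda$ vanishes exactly on $\mathbb X^*$.

Assumption 2 does not involve $\lambda$. The next lemma shows that it is equivalent, up to the constant, to the proximal PL inequality used in [1]. Equivalences of this kind are known [12].

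**Lemma 3.** Let Assumption 1 hold, and put $E(x)=\mathcal F_\lambda(x)-F^*+\frac{\ell\lambda}2\|\mathcal H_\lambda(x)\|^2$. Under Assumption 2,
$$
\frac\lambda2\|\mathcal H_\lambda(x)\|^2\le E(x)\le\frac{\|\mathcal H_\lambda(x)\|^2}{2\nu},\qquad\frac1\nu=(1+\ell)^2\Big(\frac1\mu+\lambda\Big). \tag{5}
$$
Conversely, if $\frac12\|\mathcal H_\lambda\|^2\ge\mu_0(\mathcal F_\lambda-F^*)$ everywhere for some $\mu_0>0$, then Assumption 2 holds with $1/\mu=1/\mu_0+\lambda$.

*Proof:* See Appendix A. ∎

We study the flow
$$
\dot x=-g(\mathcal H_\lambda(x)). \tag{6}
$$
A *solution* is a locally absolutely continuous curve with $-\dot x\in\mathcal K[g](\mathcal H_\lambda(x))$ a.e. This includes all classical and all Filippov solutions, so solutions exist locally [20].

The flow is *FxT convergent* on a problem if there is $T<\infty$ such that every maximal solution is defined on $[0,\infty)$ and lies in $\mathbb X^*$ for $t\ge T$. Initial states need not belong to the domain of $h$.

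## III. Step-Size Thresholds: Convergence and Counterexamples

We first introduce the family from which all counterexamples are drawn. Convex and nonconvex costs are then treated in turn.

### A. A Family of Quadratic Programs

Let $U=[u_1\ u_2]\in\mathbb R^{n\times2}$ have orthonormal columns. For $a,b\ge0$, $c>0$ and $c'\in\mathbb R$, put
$$
Q=\begin{bmatrix}a&c\\c&c'\end{bmatrix},\qquad M=\begin{bmatrix}a&c\\0&1\end{bmatrix},
$$
$$
f(x)=\frac1{2\lambda}x^T\big(UQU^T+b(I-UU^T)\big)x,\qquad h=\delta_{\{u_2^Tx=0\}}. \tag{7}
$$
Since $\operatorname{prox}_{\lambda h}=I-u_2u_2^T$, we have
$$
\lambda\mathcal H_\lambda(x)=\big(UMU^T+b(I-UU^T)\big)x. \tag{8}
$$

On the feasible hyperplane, $f$ is a positive semidefinite quadratic form. Hence Assumption 2 holds, with $\mu$ the smallest nonzero eigenvalue of the restricted Hessian, or with any $\mu$ if that Hessian vanishes. We use three further facts.

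- The problem belongs to $\mathcal P_n$ if $\max\{\|Q\|,b\}\le\ell$.
- If $a,b>0$, then $\mathbb X^*=\{0\}$.
- If $a>0$ and $a+c^2/a<\ell$, then taking $c'$ slightly above $c^2/a$ gives $0\prec Q\preceq\ell I$. In that case $f$ is convex, and it is strongly convex if $b>0$.

The next lemma is the basic obstruction for component-wise protocols. Many small, equal coordinates act together as one coordinate with a very high gain.

**Lemma 4.** Let $\phi$ be a scalar protocol, let $N=n-1\ge1$, and let $a,b>0$. Suppose that an orthogonal matrix $O$ satisfies
$$
OMO^T=\begin{bmatrix}-m_1&m_2\\-m_3&m_4\end{bmatrix},\qquad m_1,\dots,m_4>0, \tag{9}
$$
and that, for some $r>0$,
$$
m_1\sqrt N\,\phi(r/\sqrt N)\ge m_2\,\phi(6m_3r/m_1). \tag{10}
$$
Put $\bar e=(e_1+\dots+e_N)/\sqrt N$ and $U=[\bar e\ e_n]O$. Then, for problem (7) and $g=g_\phi$, there is an initial state from which every solution of (6) stays a positive distance away from $\mathbb X^*=\{0\}$.

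*Proof:* See Appendix B. ∎

### B. Convex Costs: The Threshold $\lambda L_f=4$

**Theorem 1.** Let $g$ be a protocol with $g(y)\in\partial G(y)$ for all $y$, where $G:\mathbb R^n\to\mathbb R$ is convex. Suppose that either $\ell<4$, or $\ell=4$ and $\theta(g)<\pi/2$. Then (6) is FxT convergent on every problem in $\mathcal C_n$, with
$$
T\le\frac{4+2k(1+q)}\nu\Big(\frac{1+p}{\sigma(1-p)}+\frac{1+q}{\rho(q-1)}\Big). \tag{11}
$$
Here $\nu$ is given by (5), $k=8\ell/(4-\ell)$ if $\ell<4$, and $k=242/\cos^2\theta(g)$ if $\ell=4$.

*Proof:* See Appendix C. ∎

For $\ell<4$, this covers every component-wise protocol with nondecreasing components, even if they differ from one coordinate to another. The constant $4$ cannot be increased for any scalar protocol.

**Theorem 2.** Let $\phi$ be a scalar protocol. The flow (6) with $g=g_\phi$ is FxT convergent on every problem in $\mathcal C_n$, for every $n$, if and only if
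$$
\lambda L_f\le4.
$$
If $\lambda L_f>4$, then for all large $n$ even asymptotic convergence fails, on a strongly convex quadratic program with one linear equality constraint.

*Proof:* For $\ell\le4$, apply Theorem 1 with $G(y)=\sum_i\int_0^{y_i}\phi(s)\,ds$. Lemma 1 gives $\theta(g_\phi)<\pi/2$.

For $\ell>4$, take $a=(\ell-4)/3$, $c^2=a(4+a)$ and $b=1$. Then $a+c^2/a=4+2a<\ell$. Thus, for a suitable $c'$, problem (7) lies in $\mathcal C_n$ and $f$ is strongly convex.

The symmetric part of $M$ has determinant $a-c^2/4<0$. Choose an orthogonal $O$ whose first row $o^T$ satisfies $o^TMo<0$, and name the entries of $OMO^T$ as in (9). Then $m_1>0$. Comparing traces and determinants gives
$$
m_4=1+a+m_1>0,\qquad m_2m_3=a+m_1m_4>0.
$$
After changing the sign of the second row of $O$ if necessary, (9) holds.

Take $r=1$. The right side of (10) does not depend on $N$, while the left side is at least $m_1\sigma N^{(1-p)/2}$. Hence Lemma 4 applies for all large $N$. ∎

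**Remark 1.** The monotonicity of $\mathcal H_\lambda$ for steps up to $4/L_f$ is known; see [14] for projections and [15, Thm. 4.2] for the general composition rule. The potential $G$ is also a familiar Lyapunov function, both for Persidskii systems [16] and in dual space preconditioning [17]. These two ideas show that $G(\mathcal H_\lambda(x(t)))$ does not increase. Without strong convexity, however, it can stay constant while $x$ moves. The new step in Theorem 1 is to use the product $E\,G^k$, in which the dissipation of $G$ offsets any increase of the envelope.

The unscaled flow converges on convex problems for every $\lambda$ [6], [7]. The failure in Theorem 2 is therefore caused by the protocol.

### C. Convex Costs: Sign Preservation Is Not Enough

For the first-order flow, [1, Thm. 1] needs no structure beyond sign preservation and growth. The proximal flow behaves differently, even for steps far below $1/L_f$.

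**Theorem 3.** Let $n\ge3$, $p\in[0,1)$, $q>1$ and
$$
\lambda L_f>4\sin^2(\pi/n).
$$
There are a problem of the form (7) in $\mathcal C_n$ and a sign-preserving protocol for which every solution of (6) starting outside $\mathbb X^*$ escapes to infinity in finite time. The protocol is continuous away from the origin and satisfies [1, Assumption 3] with exponents $p,q$.

*Proof:* See Appendix D. ∎

Thus a step that works on $\mathcal C_n$ for the entire class of [1] is at most $4\pi^2/(n^2L_f)$.

### D. Nonconvex Costs: The Threshold of Every Protocol

The forward–backward envelope can be unbounded below when $\ell>1$. We use instead a Moreau envelope of $F$ with a smaller parameter:
$$
W(x)=\min_z\Big\{F(z)+\frac{\|z-x\|^2}{2\gamma}\Big\},\qquad\gamma=\frac\lambda K,\quad K=1+\ell^2.
$$
The function $F+\frac{L_f}2\|\cdot\|^2$ is convex, and $\gamma L_f\le1/2$ for every $\lambda$. Hence the minimizer $z$ is unique, $W$ is continuously differentiable, and
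$$
\nabla W(x)=(x-z)/\gamma\in\nabla f(z)+\partial h(z); \tag{12}
$$
see [18].

**Lemma 5.** Under Assumption 1, for every $\lambda>0$ and every $x$,
$$
\|\mathcal H_\lambda(x)-\nabla W(x)\|\le\frac\ell{\sqrt{1+\ell^2}}\,\|\nabla W(x)\|.
$$

*Proof:* Write $y=\mathcal H_\lambda(x)$, $\nabla W(x)=Kw$ and $D=\nabla f(x)-\nabla f(z)$. Then $z=x-\lambda w$, so $\|D\|\le\ell\|w\|$. Monotonicity of $\partial h$, applied to (4) and (12), gives $(y-Kw-D)^T(w-y)\ge0$. With $r=y-w$, this yields
$$
\|r\|^2\le\ell^2w^Tr+D^Tr\le\ell^2w^Tr+\tfrac12\|r\|^2+\tfrac12\ell^2\|w\|^2.
$$
Completing the square gives $\|r-\ell^2w\|^2\le\ell^2K\|w\|^2$. Since $r-\ell^2w=y-Kw$, the claim follows. ∎

**Theorem 4.** Let $g$ be a protocol on $\mathbb R^n$, and let $\theta=\theta(g)$.

1) If $\lambda L_f<\cot\theta$, then (6) is FxT convergent on every problem in $\mathcal P_n$, with
$$
T\le\frac{(\sqrt K+\ell)(K/\mu+\lambda)}{1-\ell\tan\theta}\Big(\frac1{\sigma(1-p)}+\frac1{\rho(q-1)}\Big). \tag{13}
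$$

2) If $\lambda L_f>\cot\theta$, then for some problem of the form (7) in $\mathcal P_n$, the flow has a classical solution whose distance from $\mathbb X^*$ is a positive constant.

*Proof:* For 1), see Appendix E.

For 2), choose $y_0\ne0$ such that $\vartheta=\angle(y_0,g(y_0))$ satisfies $\cot\vartheta<\ell$. Then $\vartheta>0$, and $\vartheta<\pi/2$ by (1). Put $u_1=g(y_0)/\|g(y_0)\|$, and define $u_2$ by
$$
y_0=\|y_0\|(\cos\vartheta\,u_1+\sin\vartheta\,u_2).
$$
Take $a=b=c'=0$ and $c=\cot\vartheta$ in (7). Then $\|Q\|<\ell$, the set $\mathbb X^*$ is the hyperplane $u_2^Tx=0$, and $\lambda\mathcal H_\lambda(x)=(u_2^Tx)(cu_1+u_2)$. Along the line
$$
x(t)=\lambda\|y_0\|\sin\vartheta\,u_2-t\,g(y_0)
$$
we have $\mathcal H_\lambda(x(t))=y_0$. So this line solves (6), and $u_2^Tx(t)$ is a positive constant. ∎

**Remark 2.** The solution in part 2) is also a Filippov solution whenever $g$ is continuous at $y_0$.

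**Remark 3.** The Moreau envelope serves as a Lyapunov function for weakly convex problems in [18]. The lengths of the proximal gradient step and the proximal point step are compared in [19]. Lemma 5 follows this line of work, but chooses $\gamma$ so as to control the angle between the two steps. This choice makes the two parts of Theorem 4 meet.

## IV. Applications to Existing Protocols

### A. The Radial Protocol and Disturbance Rejection

The proximal flow of [1] uses
$$
g(y)=\sigma\frac y{\|y\|^{1-p}}+\rho\|y\|^{q-1}y. \tag{14}
$$

**Corollary 1.** With (14), the flow (6) is FxT convergent on every problem in $\mathcal P_n$, for every $\lambda>0$.

Suppose further that $p=0$, and add to (6) a measurable disturbance $d(t)$ with $\|d(t)\|\le\bar d$. FxT convergence persists if
$$
\bar d<\frac\sigma{\sqrt{1+\lambda^2L_f^2}}.
$$
If $n\ge2$ and the reverse strict inequality holds, a constant disturbance prevents convergence on some problem in $\mathcal P_n$.

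*Proof:* Here $\theta=0$, so the first claim is Theorem 4. With the disturbance, (20) in Appendix E becomes
$$
\dot W\le-\|\nabla W\|\Big(\frac{\sigma+\rho\|y\|^q}{\sqrt K}-\bar d\Big).
$$
The rest of that proof gives (13) with $\sigma$ replaced by $\sigma-\sqrt K\bar d$.

For the converse, take $a=b=c'=0$, $c=\ell$ and $x(0)=\epsilon u_2$ in (7). The vector $y_0=\mathcal H_\lambda(x(0))$ satisfies
$$
u_2^Tg(y_0)=(\sigma+\rho\|y_0\|^q)/\sqrt K\le\bar d
$$
for small $\epsilon>0$. The constant disturbance $d=u_2u_2^Tg(y_0)$ keeps $u_2^Tx(t)=\epsilon$. ∎

Thus neither $\lambda<1/L_f$ nor twice differentiability is needed for the convergence assertion of [1, Thm. 5].

### B. Component-Wise Protocols on Nonconvex Costs

**Corollary 2.** Let $\phi$ be a scalar protocol, let $g=g_\phi$, and let $n\ge2$.

1) If $\ell<1/\sqrt{n-1}$, then (6) is FxT convergent on every problem in $\mathcal P_n$.

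2) If $\phi(0+)>0$ and $\ell>1/\sqrt{n-1}$, then some problem in $\mathcal P_n$ with a unique minimizer has an initial state from which no solution converges to that minimizer.

3) No $\ell>0$ gives FxT convergence on every problem in $\mathcal P_n$ for all $n$.

*Proof:* Parts 1) and 3) follow from Lemma 1 and Theorem 4.

For 2), let $N=n-1$. Choose $\alpha\in(0,\pi/2)$ and $c$ with $1/\sqrt N<\tan\alpha<c<\ell$. Take $c'=0$, and let $O$ be the counterclockwise rotation by $\alpha$. For $a=0$,
$$
OMO^T=\begin{bmatrix}c\cos\alpha-\sin\alpha\\c\sin\alpha+\cos\alpha\end{bmatrix}\begin{bmatrix}-\sin\alpha&\cos\alpha\end{bmatrix}.
$$
This matrix has the sign pattern (9) and satisfies $m_1\sqrt N>m_2$. Both properties, and $\|Q\|<\ell$, persist for small $a=b>0$. Since $\phi(0+)>0$, condition (10) holds for small $r$. Lemma 4 completes the proof. ∎

### C. Two Explicit Cases

*Case 1:* The Lasso example of [1] has $n=4$ and $\ell=0.783$. By Theorem 2, every scalar protocol solves it in fixed time. However, $0.783>1/\sqrt3$. With the same dimension and step, the protocol $\phi(s)=\operatorname{sign}(s)e^{|s|}$ therefore fails on a nonconvex problem that satisfies the hypotheses of [1, Thm. 5].

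*Case 2:* Take $n=11$, $\lambda=1$, $L_f=11$ and $(a,b,c,c')=(1,1,3,10)$. Then $0\prec Q\prec11I$, so $f$ is strongly convex. The rotation by $\pi/4$ gives
$$
(m_1,m_2,m_3,m_4)=\big(\tfrac12,\tfrac32,\tfrac32,\tfrac52\big).
$$
For the exponential protocol, (10) holds with $r=0.002$, because $\sqrt{10}>3e^{0.036}$. Hence this flow fails on a strongly convex program in eleven variables.

## V. Conclusion

Under the proximal PL inequality, the admissible step of an FxT proximal flow depends on the protocol. Radial protocols allow every step. For convex costs, scalar protocols allow exactly $\lambda\le4/L_f$ uniformly in the dimension, while the full sign-preserving class allows at most $O(n^{-2})/L_f$. For possibly nonconvex costs, the threshold of a protocol $g$ is $\cot\theta(g)/L_f$.

We have not determined the convex thresholds in a fixed dimension, or the boundary case $\lambda L_f=\cot\theta(g)$. The counterexamples use a constraint that couples the coordinates, so a separable $h$ may allow larger steps.

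## Appendix

### A. Proof of Lemma 3

Let $y=\mathcal H_\lambda(x)$ and $x^+=x-\lambda y$. Then
$$
\mathcal F_\lambda(x)=f(x)-\lambda\nabla f(x)^Ty+h(x^+)+\tfrac\lambda2\|y\|^2.
$$
Since $\nabla f$ is $L_f$-Lipschitz,
$$
\big|\mathcal F_\lambda(x)-F(x^+)-\tfrac\lambda2\|y\|^2\big|\le\tfrac{\ell\lambda}2\|y\|^2.
$$
Together with $F(x^+)\ge F^*$, this gives the lower bound in (5).

By (4), the vector $y+\nabla f(x^+)-\nabla f(x)$ lies in $\nabla f(x^+)+\partial h(x^+)$. Its norm is at most $(1+\ell)\|y\|$. Assumption 2 therefore gives
$$
E(x)\le\Big(\frac{(1+\ell)^2}{2\mu}+\frac{\lambda(1+2\ell)}2\Big)\|y\|^2\le\frac{\|y\|^2}{2\nu}.
$$

For the converse, let $v\in\nabla f(x)+\partial h(x)$. Monotonicity of $\partial h$ and (4) give $(v-y)^Ty\ge0$, so $\|y\|\le\|v\|$. Convexity of $h$ gives
$$
\mathcal F_\lambda(x)\ge F(x)-\lambda v^Ty+\tfrac\lambda2\|y\|^2\ge F(x)-\tfrac\lambda2\|v\|^2.
$$
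Hence $F(x)-F^*\le\frac12(1/\mu_0+\lambda)\|v\|^2$. ∎

### B. Proof of Lemma 4

Let $\Pi=\operatorname{span}\{\bar e,e_n\}$. Consider any solution starting in $\Pi$, and write $y=\mathcal H_\lambda(x)$ and $\eta=-\dot x$.

For $i,j\le N$, the vector $e_i-e_j$ is orthogonal to $\Pi$. Thus (8) gives $\lambda(y_i-y_j)=b(x_i-x_j)$. Since $\phi$ is nondecreasing,
$$
\tfrac d{dt}(x_i-x_j)^2=-2(x_i-x_j)(\eta_i-\eta_j)\le0.
$$
So the solution stays in $\Pi$.

Write $y=Y_1\bar e+Y_2e_n$ and $\bar\eta=\bar e^T\eta$. By (8) and (9),
$$
\lambda\dot Y_1=m_1\bar\eta-m_2\eta_n,\qquad\lambda\dot Y_2=m_3\bar\eta-m_4\eta_n.
$$
Put $Z=(m_1/m_3)Y_2-Y_1$. Since $m_2m_3-m_1m_4=\det M=a$, we have
$$
\lambda\dot Z=(a/m_3)\,\eta_n.
$$

The function $V=\max\{|Y_1|,|Z|/2\}$ is a norm of $y\in\Pi$. At almost every time with $r<V<2r$, its derivative equals that of a term attaining the maximum. There are two cases.

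*If $V=|Z|/2$,* then $|Z|>|Y_1|$. Hence $Y_2=(m_3/m_1)(Z+Y_1)$ has the sign of $Z$, and so does $\eta_n$. Thus $\dot V\ge0$.

*If $V=|Y_1|$,* then $|Y_2|\le3(m_3/m_1)V<6m_3r/m_1$, so $|\eta_n|\le\phi(6m_3r/m_1)$. For $i\le N$ we have $y_i=Y_1/\sqrt N$, so
$$
\operatorname{sign}(Y_1)\,\bar\eta\ge\sqrt N\,\phi(r/\sqrt N).
$$
Condition (10) now gives $\dot V\ge0$.

Therefore $V(0)\ge2r$ implies $V(t)\ge2r$ as long as the solution exists. Such initial states exist because $M$ is invertible. Since $y$ is a linear function of $x$, the state stays away from the origin. ∎

### C. Proof of Theorem 1

Normalize $G(0)=0$, and put
$$
\Gamma(s)=\frac\sigma{1+p}s^{1+p}+\frac\rho{1+q}s^{1+q}.
$$
The map $\partial G$ has a closed graph and convex values, so $\mathcal K[g](y)\subset\partial G(y)$. Convexity and (1) give
$$
y^T\eta\ge G(y)=\int_0^1y^Tg(sy)\,ds\ge\Gamma(\|y\|),\qquad\eta\in\mathcal K[g](y). \tag{15}
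$$
Along a solution, write $y=\mathcal H_\lambda(x)$, $\zeta=\nabla f(x)$, $\eta=-\dot x$, $G=G(y)$ and $E=E(x)$. The functions $x,y,\zeta,G,E$ are locally absolutely continuous. We work at times where all of them are differentiable and the differential inclusion holds.

*1) Dissipation of $G$.* The function $t'\mapsto G(y(t'))-\eta(t)^Ty(t')$ is minimal at $t'=t$. Hence
$$
\dot G=\eta^T\dot y=-\Delta,\qquad\text{where }\Delta=\dot x^T\dot y.
$$
Apply monotonicity of $\partial h$ to (4) at two nearby times. Do the same with the $1/L_f$-cocoercivity of $\nabla f$, which holds because $f$ is convex [21]. In the limit,
$$
(\dot y-\dot\zeta)^T(\dot x-\lambda\dot y)\ge0,\qquad\dot\zeta^T\dot x\ge\|\dot\zeta\|^2/L_f. \tag{16}
$$
With $r=\dot y-\dot\zeta/2$, adding these inequalities gives
$$
\Delta\ge\lambda\|r\|^2+\lambda\frac{4-\ell}{4\ell}\|\dot\zeta\|^2\ge0. \tag{17}
$$
So $G$ does not increase. By (15), $y$ is bounded, and hence so is $\dot x$. Every maximal solution is therefore defined on $[0,\infty)$.

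*2) Growth of $E$.* Let $h_\lambda$ be the Moreau envelope of $h$ with parameter $\lambda$. Then
$$
\mathcal F_\lambda(x)=f(x)+h_\lambda(x-\lambda\zeta)-\tfrac\lambda2\|\zeta\|^2,\qquad\nabla h_\lambda(x-\lambda\zeta)=y-\zeta.
$$
Differentiating gives $\frac d{dt}\mathcal F_\lambda=y^T\dot x-\lambda y^T\dot\zeta$. Thus
$$
\dot E=-y^T\eta+\lambda y^T(\ell\dot y-\dot\zeta).
$$
We claim that
$$
\dot E\le-\tfrac12G+\sqrt{kE\Delta}. \tag{18}
$$
Put $S=\sqrt{2E\Delta}$. By (5), $\|y\|\sqrt{\lambda\Delta}\le S$.

Suppose first that $\ell<4$. We have $\ell\dot y-\dot\zeta=\ell r+(\ell/2-1)\dot\zeta$. The Cauchy–Schwarz inequality and (17) give
$$
\lambda\|\ell\dot y-\dot\zeta\|^2\le\Big(\ell^2+\frac{\ell(\ell-2)^2}{4-\ell}\Big)\Delta=\frac{4\ell}{4-\ell}\Delta.
$$
Hence $\dot E\le-G+S\sqrt{4\ell/(4-\ell)}$, which implies (18).

Suppose now that $\ell=4$. Then (17) gives $\lambda\|y\|\|r\|\le S$. Since $\dot\zeta=2\dot y-2r$, the second inequality in (16) gives
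$$
\lambda\|\dot\zeta\|^2\le4\dot\zeta^T\dot x\le8\Delta+8\|r\|\|\eta\|.
$$
With $\theta=\theta(g)$, it follows that
$$
\begin{aligned}
\lambda\|y\|\,\|4r+\dot\zeta\|
&\le(4+\sqrt8)S+\sqrt{8S\|y\|\|\eta\|}\\
&\le7S+\frac{4S}{\cos\theta}+\frac{\cos\theta}2\|y\|\|\eta\|
\le\frac{11S}{\cos\theta}+\frac12y^T\eta.
\end{aligned}
$$
The last step uses (2). Together with (15), this proves (18) with $k=242/\cos^2\theta$.

*3) The product $EG^k$.* While $y\ne0$, both $E$ and $G$ are positive. Since $\sqrt{kE\Delta}\le G/4+kE\Delta/G$, inequality (18) yields
$$
\frac d{dt}\ln(EG^k)=\frac{\dot E}E-\frac{k\Delta}G\le-\frac G{4E}. \tag{19}
$$
Define $R\ge0$ by $R^2\Gamma(R)^k=2\nu EG^k$. Then $R$ is continuous, it is locally absolutely continuous where positive, and it vanishes exactly when $y=0$.

By (5) and (15), $\Gamma(\sqrt{2\nu E})\le G$. Since $s\mapsto s^2\Gamma(s)^k$ is increasing, this gives $R^2\ge2\nu E$. The definition of $R$ then gives $\Gamma(R)\le G$. So (19) implies
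$$
\Big(2+k\frac{R\Gamma'(R)}{\Gamma(R)}\Big)\frac{\dot R}R\le-\frac{\nu\,\Gamma(R)}{2R^2}.
$$
As $R\Gamma'(R)\le(1+q)\Gamma(R)$, we conclude that
$$
\dot R\le-\frac\nu{4+2k(1+q)}\Big(\frac\sigma{1+p}R^p+\frac\rho{1+q}R^q\Big).
$$
Lemma 2 gives (11). ∎

### D. Proof of Theorem 3

*1) The problem.* Choose $\vartheta\in(\pi/n,\pi/2)$ and $a>0$ with $a+4\sin^2\vartheta<\ell$. Put $c=2\sqrt a\sin\vartheta$ and $b=0$. Then $a+c^2/a<\ell$, so (7) lies in $\mathcal C_n$ for a suitable $c'$.

The matrix $S=(M+M^T)/2$ has positive trace and determinant $a\cos^2\vartheta$, so it is positive definite. Let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. We have $M=S+\frac c2J$ and $S^{-1/2}JS^{-1/2}=J/\sqrt{\det S}$. Therefore
$$
A:=S^{-1/2}MS^{-1/2}=I+\tan\vartheta\,J.
$$
This matrix turns every nonzero vector through the angle $\vartheta$.

Let $s_1\ge s_2>0$ be the eigenvalues of $S$, and let $d_1$ be a unit eigenvector for $s_1$. Obtain $d_j$, $j=2,\dots,n$, by rotating $d_1$ through $(j-1)\pi/n$. Since $\sum_jd_jd_j^T=\frac n2I$,
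$$
S=s_2I+(s_1-s_2)d_1d_1^T=\sum_{j=1}^n\beta_j^2d_jd_j^T
$$
for some $\beta_j>0$. Let $B\in\mathbb R^{n\times2}$ have rows $\beta_jd_j^T$. Then $B^TB=S$, so $U=BS^{-1/2}$ has orthonormal columns.

Use this $U$ in (7), and put $\xi=B^Tx$. By (8), $y=\mathcal H_\lambda(x)=BA\xi/\lambda$, and $\mathbb X^*=\{x:\xi=0\}$. The matrix $P=\lambda BA^{-1}S^{-1}B^T$ satisfies $Py=B\xi$. Hence
$$
y_j(Py)_j=\lambda^{-1}\beta_j^2\,(d_j^TA\xi)(d_j^T\xi).
$$
For $\xi\ne0$, the directions $d$ with $(d^TA\xi)(d^T\xi)<0$ form, modulo $\pi$, an open arc of length $\vartheta>\pi/n$. This arc contains some $d_j$. Thus every nonzero $y$ in the range of $B$ has a coordinate with $y_j(Py)_j<0$.

*2) The protocol.* For $y\in\mathbb R^n\setminus\{0\}$ and a constant $C>0$, define
$$
\omega_j(y)=\frac{\max\{0,-y_j(Py)_j\}}{\|y\|^2},\qquad\psi_j(y)=\big(1+C\omega_j(y)\big)y_j.
$$
Then
$$
(Py)^T\psi(y)=y^TPy-C\|y\|^2\sum_j\omega_j(y)^2.
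$$
The sum is continuous and positive on the unit circle of the range of $B$. By compactness and homogeneity, we can fix $C$ so that $(Py)^T\psi(y)\le-\|y\|^2$ on that range.

Put $g(0)=0$ and
$$
g(y)=\|y\|^{p-1}\psi(y)+\|y\|^{q-1}\psi(y).
$$
Both terms are sign-preserving, locally bounded, and continuous away from the origin. Their inner products with $y$ are at least $\|y\|^{1+p}$ and $\|y\|^{1+q}$, respectively. This is what [1, Assumption 3] requires, with $\sigma=\rho=1$.

*3) Escape.* Along any solution with $\xi\ne0$,
$$
\frac12\frac d{dt}\|\xi\|^2=-(Py)^Tg(y)\ge\|y\|^{1+q}\ge c_0\|\xi\|^{1+q}
$$
for some $c_0>0$, since $BA$ is injective. As $q>1$, $\|\xi\|$ becomes infinite in finite time. ∎

### E. Proof of Theorem 4, Part 1)

Write $y=\mathcal H_\lambda(x)$, $v=\nabla W(x)$ and $\eta=-\dot x$. We have $W(x)=F(z)+\frac\gamma2\|v\|^2$. By (12) and Assumption 2,
$$
\frac\gamma2\|v\|^2\le W-F^*\le\frac{\|v\|^2}{2\mu'},\qquad\frac1{\mu'}=\frac1\mu+\gamma.
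$$
Put $\beta=1-\ell/\sqrt K$. Lemma 5 gives $\beta\|v\|\le\|y\|\le2\|v\|$. In particular, $W=F^*$ exactly on $\mathbb X^*$. Outside $\mathbb X^*$, the same lemma gives $\angle(y,v)\le\arcsin(\ell/\sqrt K)$.

Split $v$ and $\eta$ into components along $y$ and orthogonal to $y$.

- The component of $v$ along $y$ is at least $\|v\|/\sqrt K$. Its orthogonal part has norm at most $\ell\|v\|/\sqrt K$.
- By (2), the component of $\eta$ along $y$ is at least $\sigma\|y\|^p+\rho\|y\|^q$. Its orthogonal part has norm at most $\tan\theta$ times that component.

Therefore, outside $\mathbb X^*$,
$$
\dot W=-v^T\eta\le-\chi\|v\|\big(\sigma\|y\|^p+\rho\|y\|^q\big),\qquad\chi=\frac{1-\ell\tan\theta}{\sqrt K}>0. \tag{20}
$$
So $W$ does not increase. Hence $v$, $y$ and $\dot x$ are bounded, and maximal solutions are defined on $[0,\infty)$.

Let $R=\beta\sqrt{2\mu'(W-F^*)}$. Then $R\le\beta\|v\|\le\|y\|$. While $R>0$, (20) gives
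$$
\dot R=\frac{\beta^2\mu'}R\,\dot W\le-\beta\mu'\chi\,(\sigma R^p+\rho R^q).
$$
Finally,
$$
\frac1{\beta\mu'\chi}=\frac{(\sqrt K+\ell)(K/\mu+\lambda)}{1-\ell\tan\theta},
$$
so Lemma 2 yields (13). ∎

## References

[1] X. Shi, X. Xu, G. Wen, and J. Cao, "Fixed-time gradient flows for solving constrained optimization: A unified approach," *IEEE/CAA J. Autom. Sinica*, doi: 10.1109/JAS.2023.124089; arXiv:2311.06848, 2023.

[2] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, pp. 1993–2000, 2006.

[3] O. Romero and M. Benosman, "Finite-time convergence in continuous-time optimization," in *Proc. Int. Conf. Mach. Learn.*, 2020, pp. 8200–8209.

[4] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, pp. 2106–2110, 2012.

[5] K. Garg and D. Panagou, "Fixed-time stable gradient flows: Applications to continuous-time optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2002–2015, 2021.

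[6] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *J. Optim. Theory Appl.*, vol. 119, pp. 235–259, 2003.

[7] B. Abbas and H. Attouch, "Dynamical systems and forward–backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," *Optimization*, vol. 64, no. 10, pp. 2223–2252, 2015.

[8] S. Hassan-Moghaddam and M. R. Jovanović, "Proximal gradient flow and Douglas–Rachford splitting dynamics: Global exponential stability via integral quadratic constraints," *Automatica*, vol. 123, p. 109311, 2021.

[9] A. Gokhale, A. Davydov, and F. Bullo, "Proximal gradient dynamics: Monotonicity, exponential convergence, and applications," arXiv:2409.10664, 2024.

[10] K. Garg, M. Baranwal, R. Gupta, and M. Benosman, "Fixed-time stable proximal dynamical system for solving MVIPs," *IEEE Trans. Autom. Control*, vol. 68, no. 8, pp. 5029–5036, 2023.

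[11] X. Ju, D. Hu, C. Li, X. He, and G. Feng, "A novel fixed-time converging neurodynamic approach to mixed variational inequalities and applications," *IEEE Trans. Cybern.*, vol. 52, no. 12, pp. 12942–12953, 2022.

[12] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *Proc. Eur. Conf. Mach. Learn.*, 2016, pp. 795–811.

[13] A. Themelis, L. Stella, and P. Patrinos, "Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone line-search algorithms," *SIAM J. Optim.*, vol. 28, no. 3, pp. 2274–2303, 2018.

[14] Y.-B. Zhao and D. Li, "Monotonicity of fixed point and normal mappings associated with variational inequality and its application," *SIAM J. Optim.*, vol. 11, no. 4, pp. 962–973, 2001.

[15] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," arXiv:1912.13165, 2019.

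[16] E. Kaszkurewicz and A. Bhaya, *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

[17] C. J. Maddison, D. Paulin, Y. W. Teh, and A. Doucet, "Dual space preconditioning for gradient descent," *SIAM J. Optim.*, vol. 31, no. 1, pp. 991–1016, 2021.

[18] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, no. 1, pp. 207–239, 2019.

[19] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, no. 3, pp. 919–948, 2018.

[20] J. Cortés, "Discontinuous dynamical systems: A tutorial on solutions, nonsmooth analysis, and stability," *IEEE Control Syst. Mag.*, vol. 28, no. 3, pp. 36–73, 2008.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
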